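# How Many Predictors Does Bayesian Multivariate Variable Selection Keep? A One-Third Law and a Transition in the Length of the Gibbs Run

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, a posterior distribution over regression models has to be turned into a list of predictors. The Bayesian multivariate variable selection (BMVS) approach ranks the predictors by inclusion probabilities estimated from a Gibbs sampler, and cuts the ranking by the multivariate corrected Akaike information criterion (AICc). We determine what this procedure selects for Gaussian designs with many more predictors than observations. Although the posterior probability of the true model tends to one, the exact inclusion probabilities lead to $(1/3+o(1))n$ false discoveries, whatever the number of responses, the coefficients and the error covariance. A short Gibbs run does far better: it makes a bounded number of false discoveries, with an explicit limit law. For narrow spikes we also obtain the transition between these extremes. The number of false discoveries grows linearly in the run length and then levels off at $n/3$ along an explicit curve. The accuracy of the procedure therefore depends on its Monte Carlo error.

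## 1. Introduction

Selecting the predictors of several correlated responses is a common task in genetics and other fields, where the number of candidates $p$ often far exceeds the sample size $n$. Spike and slab priors are a standard Bayesian tool for this task. George and McCulloch [2] used two normal components and a Gibbs sampler. Narisetty and He [3] let the two variances depend on $n$ and proved strong selection consistency, meaning that the posterior probability of the true model tends to one. Song and Liang [4] treated general shrinkage priors, and Ning et al. [5] treated multivariate responses with unknown covariance.

These theorems concern the posterior, but the reported model often comes from a further step. Narisetty and He [3] suggested ranking the predictors by inclusion probability and choosing the model size by BIC. The BMVS approach of Dai et al. [1] ranks them by Gibbs estimates and chooses the size by the multivariate AICc of Bedrick and Tsai [6]. Strong selection consistency puts the true predictors first. It says nothing about the order of the others, whose probabilities all tend to zero, and that order decides where the criterion stops.

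Information criteria are well understood when the candidate models are fixed in advance. Shibata [7] and Woodroofe [8] showed that the overfit of AIC along a fixed ordering is the location of the maximum of a random walk. Leeb [9] studied large families of models whose sizes are comparable to $n$, and Yanagihara et al. [10] studied a growing number of responses. It is also known that ordering by the data causes overfitting [11] and calls for heavier penalties [12]. Fan et al. [13] bounded the resulting bias of the residual variance for selected models of size $o(n)$. On the computational side, a narrow spike slows the Gibbs sampler [14], and Yang et al. [15] showed that posterior consistency does not imply rapid mixing. We know of no result on the model selected when these ingredients are combined.

In this article, we ask how many false discoveries BMVS makes, and how this number depends on the length of the Gibbs run. We analyze the full sampler, including the updates of the global scale and the error covariance. The main tool is an approximation of its output by a trap model of the kind introduced by Bouchaud [16]. Inactive predictors enter the slab at a rate that ignores the data, and the data determine only how long they stay.

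## 2. Methodology

### 2.1 Prior distributions and hyperparameters

Consider $Y=X\beta+E$, where $Y$ is $n\times q$, $X$ has columns $x_1,\dots,x_p$, and the rows of $E$ are independent $N_q(0,\Sigma)$. We treat the rows $\beta_j$ of $\beta$ as column vectors, and write $V$ for the scale called $\sigma_\beta^2$ in [1]. The BMVS prior is

$$\beta_j\mid V,Z_j\sim N_q(0,V\tau_{Z_j}^2I),\quad Z_j\sim \text{Bernoulli}(\phi),\quad V\sim IG(\alpha_1,\alpha_2),\quad \Sigma\sim IW(\nu,I).$$

The defaults of [1] are $\tau_0^2=\hat\sigma^2/(10n)$ and $\tau_1^2=\hat\sigma^2\max\{(pq)^{2.1}/(100n),\log n\}$, where $\hat\sigma^2$ is the average sample variance of the responses. The recommended $\phi$ is of order $(\log n)/p$.

### 2.2 Posterior distributions

Let $\Pi$ be the posterior and $\pi_j=\Pi(Z_j=1)$. One sweep of the sampler draws $\beta_1,\dots,\beta_p,V,Z,\Sigma$, in this order, from their full conditionals. The conditional of $\beta_j$ is normal with precision $\|x_j\|^2\Sigma^{-1}+(V\tau_{Z_j}^2)^{-1}I$. That of $V$ is

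$$IG\Big(\alpha_1+\tfrac12pq,\ \alpha_2+\tfrac12\sum_j\|\beta_j\|^2/\tau_{Z_j}^2\Big).$$

(The display in [1] omits the two factors $1/2$; we use the exact conditional.) With $s_n=\phi/(1-\phi)$, the conditional probability of $Z_j=1$ is

$$w_j=\psi\Big(\Big(1-\frac{\tau_0^2}{\tau_1^2}\Big)\frac{\|\beta_j\|^2}{2V\tau_0^2}\Big),\qquad \psi(x)=\frac{\vartheta e^x}{1+\vartheta e^x},\qquad \vartheta=s_n(\tau_0/\tau_1)^q. \tag{1}$$

### 2.3 Estimation

We start the chain from $\Pi$, which corresponds to a perfect burn-in. After $T$ sweeps, the predictors are ranked by $\hat\pi_j=T^{-1}\sum_{i=1}^Tw_j^{(i)}$. For a model $k$, let $P_k$ be the projection onto its columns, and set

$$\hat\Sigma_k=\frac{Y'(I-P_k)Y}{n},\qquad \mathrm{AICc}(k)=n\log|\hat\Sigma_k|+\frac{nq(n+|k|)}{n-|k|-q-1}.$$

The selected model $\hat t$ minimizes AICc over the initial segments of the ranking with $|k|\le n-q-2$, the range in which the penalty is finite and positive. The *exact procedure* uses $\pi_j$ in place of $\hat\pi_j$. The true model is denoted by $t$.

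## 3. Size of the selected model

The natural measure of run length is

$$N=Tpr,\qquad\text{where}\quad r=\mathbb E\,\psi(\chi_q^2/2)=(1+o(1))\frac{\vartheta\{\log(1/\vartheta)\}^{q/2}}{\Gamma(q/2+1)}. \tag{2}$$

It is asymptotically the expected number of times that an inactive predictor enters the slab, and it can be computed before seeing the data.

Let $\chi\sim\chi_q^2$ and $\zeta\sim\mathrm{Exp}(1)$ be independent. For $u\in(0,1]$, choose $y$ with $\mathbb P(\zeta e^{\chi/2}>y)=u$. Put $M(u)=q^{-1}\mathbb E[\chi;\ \zeta e^{\chi/2}>y]$ and $M(0)=0$. Define

$$\Phi_\lambda(u)=\frac{2u}{1-\lambda u}-\frac1\lambda\log\Big(1+\frac{\lambda M(u)}{1-\lambda u}\Big),\qquad \Phi_0(u)=2u-M(u). \tag{3}$$

We show that $\Phi_\lambda$ has a unique minimizer $u_q(\lambda)$ in $(0,\min(1,1/\lambda))$. Table 1 summarizes Theorems 1–3, which are stated and proved in the Appendix. In every row, $\hat t\supset t$ with probability tending to one.

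**Table 1.** False discoveries of BMVS. The three middle rows assume $\tau_0^2=O(p^{-3})$.

| Inclusion probabilities | Number of false discoveries |
|---|---|
| Gibbs, $N\to0$ | bounded, with an explicit limit law |
| Gibbs, $1\ll N\ll n$ | $\sim u_q(0)N$ |
| Gibbs, $N/n\to\lambda\in(0,\infty)$ | $\sim u_q(\lambda)N$ |
| Gibbs, $N\gg n$ | $\sim n/3$ |
| Exact | $\sim n/3$ |

In the first row, $\mathbb P(\hat t=t)$ tends to about $0.71$, $0.80$ and $0.91$ for $q=1$, $2$ and $5$. In the second row, $u_2(0)\approx0.089$.

Informally, a short run orders the inactive predictors by Monte Carlo noise, so AICc examines predictors chosen independently of the data. The exact probabilities order them by their correlation with the residuals. Adding the first $\kappa n$ then multiplies the residual covariance by a small factor proportional to $(1-\kappa)/\kappa$. Balancing this against the penalty gives $\kappa=1/3$.

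For the first simulation of [1], with $n=200$, $p=500$, $q=5$ and $T=5000$, formula (2) gives $N\approx2\times10^{-8}$. That experiment is thus a very short run. Its reported recovery rate, $0.99$, is above our limit of $0.91$, and we have not rerun it.

## 4. Discussion

Computing the inclusion probabilities more accurately makes BMVS worse. With exact probabilities, its false discovery proportion tends to one and its residual covariance tends to zero. This matters if the Gibbs sampler is replaced by a more efficient algorithm. The same reversal occurs with BIC, which is consistent after a short run and can be inconsistent with exact probabilities (Corollary 1).

The cause is the use of an information criterion along the ranking. Under our conditions, keeping the predictors with $\hat\pi_j>1/2$ is consistent for every $T$; see (17).

Our results assume independent Gaussian predictors and a stationary start. Theorems 1 and 2 cover the default hyperparameters when $n^{1+\delta}\le p\le n^{2-\delta}$. Theorem 3 needs a narrower spike, which the theoretical conditions of [1] allow but the default does not provide. We do not treat the boundary case in which $N$ tends to a positive constant.

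## 5. Appendix

We use the following notation.

- Models are subsets of $\{1,\dots,p\}$. A predictor $j\notin t$ is *null*. We put $p_0=p-|t|$, $\ell=\log p$ and $\Pi_j=\Pi(\cdot\mid Z_j=1)$.
- $\|\cdot\|$ is the Euclidean or operator norm, $c$ and $C$ are positive constants, and $a_n\preceq b_n$ means $a_n=O(b_n)$.
- $\eta$ denotes a quantity of norm at most $n^{-c}$ for some $c>0$, uniformly in all indices. It may change between occurrences. In an inequality it denotes such a bound.
- A probability is *negligible* if it is at most $e^{-c\ell^2}$. It remains so after multiplication by $p^C$.
- With $\hat E=(I-P_t)Y$, let $z_j=(\hat E'\hat E)^{-1/2}\hat E'x_j$ for null $j$. Let $z_j=(n\Sigma_0)^{-1/2}E'x_j$ for $j\in t$, where $\Sigma_0$ is the true error covariance. Put $b_j=e^{\|z_j\|^2/2}$.
- For a set $k$ of nulls, let $G_k=\sum_{j\in k}z_jz_j'$ and $D(k)=\mathrm{AICc}(t\cup k)-\mathrm{AICc}(t)$. We call $k$ *admissible* if $|k|\le n-|t|-q-2$, and a *prefix* if it consists of the $|k|$ highest ranked nulls.

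### Conditions

Fix $\delta\in(0,1)$.

**Condition 1** (Dimension). $q$ is fixed, $p\ge n^{1+\delta}$ and $\log p=n^{o(1)}$.

**Condition 2** (True model). The entries of $X$ are independent $N(0,1)$, and $Y=X_t\beta_t^0+E$. The rows of $E$ are independent $N_q(0,\Sigma_0)$ and independent of $X$. The size $|t|\ge1$, the positive definite matrix $\Sigma_0$ and the matrix $\beta^0_t$ are fixed, and $\beta_t^0$ has no zero row.

**Condition 3** (Prior). The constants $\alpha_1,\alpha_2>0$ and $\nu>q-1$ are fixed, $p\phi=n^{o(1)}$, and

$$p^{2+\delta}\preceq n\tau_1^2\preceq p^C,\qquad p^{-C}\preceq\tau_0^2\preceq\min(n^{-1},n^{1-\delta}/p).$$

The two variances are deterministic, or are both deterministic multiples of $\hat\sigma^2$.

These conditions are assumed throughout. A common factor $\hat\sigma^2$ can be absorbed into $V$. It then only replaces $\alpha_2$ by a value that lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. By Condition 2, the $z_j$ for null $j$ are independent $N_q(0,I)$.

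### Main Lemma and Theorems

Consistency alone does not suffice for our purpose, because we need the vanishing probabilities $\pi_j$ with small relative error.

**Lemma 1.** *The following hold on an event of the data whose probability tends to one.*

*(i) For $j\in t$, $1-\pi_j$ is negligible. There is $c_n\ge p^{-C}$ such that, for all null $j$,*

$$\pi_j=(1+\eta)c_nb_j,\qquad \Pi_j(Z\ne t\cup\{j\})=\eta.$$

*Moreover $\sum_{j\notin t}\pi_j=\eta$, so that $\Pi(Z=t)\to1$.*

*(ii) Outside a set of negligible posterior probability, we have $V\ge1/n$, $\sum_{j\in Z}\|\beta_j\|^2\le C$ and $\rho^2:=nV\tau_0^2\|\Sigma^{-1}\|=\eta$. Outside the same set, for every $j\notin Z$, the full conditional of $\beta_j/\sqrt{V\tau_0^2}$ has mean and covariance within $\rho n^{o(1)}$ of $0$ and $I$.*

*(iii) Suppose $\tau_0^2\preceq p^{-3}$. Let $a=\alpha_1+q(|t|+1)/2$, and let $\mu$ be the moment of order $q/2$ of $IG(a,\alpha_2)$. For null $j$, the law of $V$ under $\Pi_j$ is within $\eta$ of $IG(a,\alpha_2)$ in total variation, and*

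$$c_n=(1+\eta)s_n(n\tau_1^2)^{-q/2}|\Sigma_0|^{1/2}/\mu .$$

*Outside a negligible set, $V\le n$ implies that $\Sigma=\Sigma_0+\eta$ and that the full conditional of $\sqrt n\beta_j$ is $N_q(\Sigma_0^{1/2}z_j+\eta,\Sigma_0+\eta)$ for all $j\in Z\setminus t$.*

**Theorem 1** (One-third law). *For the exact procedure, $\mathbb P(\hat t\supset t)\to1$,*

$$|\hat t|/n\xrightarrow{P}1/3,\qquad\text{and}\qquad \log(p/n)\,\hat\Sigma_{\hat t}\xrightarrow{P}q\Sigma_0 .$$

**Theorem 2** (Short runs). *If $N\to0$, then $\mathbb P(\hat t\supset t)\to1$. The number $|\hat t\setminus t|$ converges in distribution to the time at which a random walk started at zero, with increments $\chi_q^2-2q$, attains its maximum. In particular,*

$$\mathbb P(\hat t=t)\to\exp\Big\{-\sum_{m\ge1}\frac1m\mathbb P(\chi_{mq}^2>2mq)\Big\}.$$

**Theorem 3** (Long runs). *Suppose $\tau_0^2\preceq p^{-3}$ and $N\to\infty$. Then $\mathbb P(\hat t\supset t)\to1$, and:*

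*(i) if $N/n\to\lambda\in[0,\infty)$, then $|\hat t|/N\xrightarrow{P}u_q(\lambda)$;*

*(ii) if $N/n\to\infty$, then $|\hat t|/n\xrightarrow{P}1/3$.*

**Corollary 1.** *Replace AICc by $n\log|\hat\Sigma_k|+q|k|\log n$, minimized over $|k|\le n/2$. If $N\to0$, then $\mathbb P(\hat t=t)\to1$. If $p\ge n^{q/2+c}$, the exact procedure has $\mathbb P(\hat t=t)\to0$.*

### Proof of Lemma 1

**Step 1: the data event.** Write $XX'=\bar p(I+\Delta)$ with $\bar p=\|X\|_F^2/n$, so that $\operatorname{tr}\Delta=0$. Put $A_h=I+h\Delta$. Fix any $c_1\in(0,1)$. With probability tending to one, $\bar p/p\to1$ and the following hold uniformly in $|k|\le n^{1-c_1}$, $j\le p$ and $h\in[0,1]$:

$$\|\Delta\|=\eta,\qquad X_k'X_k/n=I+\eta,\qquad \hat\Sigma_k=\Sigma_0+(\beta^0_{t\setminus k})'\beta^0_{t\setminus k}+\eta, \tag{4}$$

$$\|z_j\|^2\le C\ell,\qquad \sum_{j\notin t}b_j\le pn^{o(1)},\qquad (n\Sigma_0)^{-1/2}E'A_h^{-1}x_j=z_j+\eta, \tag{5}$$

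$$\|E'\Delta A_h^{-2}E-\operatorname{tr}(\Delta A_h^{-2})\Sigma_0\|\le\|\Delta\|_F\log\log n. \tag{6}$$

Here (4) follows from Wishart concentration and a union bound. The sum in (5) is bounded by Markov's inequality, since $\mathbb E[b_j;\|z_j\|^2\le C\ell]=O(\ell^{q/2})$.

For the remaining claims, expand in powers of $\Delta$ and condition on $X$. Gaussian tails give $\|E'\Delta^mx_j\|\le C\|\Delta\|^m\sqrt{n(\ell+m)}$ for all $j$ and $m$, and $\|E'P_tx_j\|\le C\ell$ for all null $j$. This proves (5). The matrix $E'\Delta^mE-\operatorname{tr}(\Delta^m)\Sigma_0$ has expected norm at most $C\|\Delta\|^{m-1}\|\Delta\|_F$, and Markov's inequality proves (6).

**Step 2: a product formula.** Put

$$v=V\tau_0^2\bar p,\qquad \Omega=\Sigma+vI,\qquad g=V(\tau_1^2-\tau_0^2).$$

For a unit eigenvector $\mathbf u$ of $\Omega$ with eigenvalue $\omega$, let $y=Y\mathbf u$, $e=E\mathbf u$ and $A=A_{v/\omega}$. Given $(Z,V,\Sigma)$ with $Z=k$, the model makes the $q$ vectors $y$ independent, with laws $N(0,\Psi)$, where $\Psi=\omega A+gX_kX_k'$. Call the resulting likelihood $f(Y\mid k,V,\Sigma)$. We have

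$$|\Psi|=|\omega A|\,\Big|I+\frac g\omega X_k'A^{-1}X_k\Big|,\qquad y'\Psi^{-1}y=\min_\gamma\Big\{\frac{(y-X_k\gamma)'A^{-1}(y-X_k\gamma)}{\omega}+\frac{\|\gamma\|^2}g\Big\}. \tag{7}$$

Suppose that $k\supset t$, $|k|\le n^{1-c_1}$, $V\ge1/(2n)$ and $\Omega=\Sigma_0+\eta$. Then $v\le C$, $n^c\le g\le p^C$, and $y=X_k\gamma^0+e$ with $\|\gamma^0\|\le C$. By (4) and (5), the minimizer $\tilde\gamma$ in (7) is within $C\sqrt{|k|\ell/n}$ of $\gamma^0$, and so is the minimizer without the penalty. Hence

$$y'\Psi^{-1}y=\frac{e'A^{-1}e}\omega-\sum_{j\in k}\frac{(x_j'A^{-1}e)^2}{n\omega}+|k|\eta,\qquad |\Psi|=|\omega A|(ng/\omega)^{|k|}e^{|k|\eta}.$$

Let $\mathcal L(\Omega,v)$ be the product over the eigenvectors of the $N(0,\omega A)$ densities at $e$. Multiplying over the eigenvectors gives

$$s_n^{|k|}f(Y\mid k,V,\Sigma)=\mathcal L(\Omega,v)\,e^{|k|\eta}\prod_{j\in k}c(V)b_j,\qquad c(V)=s_n(nV\tau_1^2)^{-q/2}|\Sigma_0|^{1/2}. \tag{8}$$

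**Step 3: localization.** Let $f_0$ be the true likelihood. Consider $k=t$, $\|\Omega-\Sigma_0\|\le1/n$ and $V\in[V_0,2V_0]$, where $V_0$ is a small constant times $\min\{1,1/(p\tau_0^2)\}$. This set has prior mass at least $e^{-n\eta}$, and $f\ge f_0e^{-n\eta}$ on it by (8). Thus the marginal likelihood is at least $f_0\exp(-n^{1-2c_1})$, provided $c_1$ is chosen small enough.

The set $\{|Z|>n^{1-c_1}\}\cup\{V<1/n\}$ has prior mass at most $2\exp(-n^{1-c_1})$. Since $f/f_0$ has mean one, Markov's inequality makes its posterior mass negligible with probability tending to one. If $\alpha_2$ is data dependent, first bound its inverse gamma density by a constant times a fixed one.

For $|k|\le n^{1-c_1}$, (4) and (7) give

$$\log\frac f{f_0}\le-\frac n2\big\{\log|\Omega|+(1-\eta)\operatorname{tr}(\Omega^{-1}\hat\Sigma_k)-\log|\Sigma_0|-q-\eta\big\}.$$

For $S$ in a compact set of positive definite matrices,

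$$\log|\Omega|+\operatorname{tr}(\Omega^{-1}S)\ge\log|S|+q+c\min(1,\|\Omega-S\|^2).$$

Take $S=(1-\eta)\hat\Sigma_k$ and use (4). For some $c_2>0$, the posterior mass outside

$$\mathcal G=\{Z\supset t,\ |Z|\le n^{1-c_1},\ V\ge1/n,\ \|\Omega-\Sigma_0\|\le n^{-c_2}\}$$

is then negligible.

On $\mathcal G$ we have $c(V)\ge p^{-C}$ and $c(V)\sum_{j\notin t}b_j=\eta$. Summing (8) over $k$ proves (i), with $c_n$ the posterior mean of $c(V)$ given $\mathcal G$. It also shows that $\{|Z|>\ell^2\}$ is negligible, and we remove this set from $\mathcal G$.

**Step 4: the scale parameters.** For one eigenvector, twice the derivative of $\log\mathcal L$ in $h=v/\omega$ is $-\operatorname{tr}(\Delta A^{-1})+e'\Delta A^{-2}e/\omega$. By (6) and $\operatorname{tr}\Delta=0$, this equals

$$-(1+\eta)h\|\Delta\|_F^2+O(\|\Delta\|_F\log\log n)$$

when $\Omega=\Sigma_0+\eta$. Its positive part has integral $O((\log\log n)^2)$, and $\|\Delta\|_F\le\sqrt n$. Therefore

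$$\mathcal L(\Omega,v)\le n^{o(1)}\mathcal L(\Omega,v')\ \text{ for } 0\le v'\le v,\qquad \mathcal L(\Omega,v)=(1+\eta)\mathcal L(\Omega,0)\ \text{ for } v\le1/n. \tag{9}$$

Put $\epsilon=\sqrt{n/p}/\ell$. On $\mathcal G\cap\{\lambda_{\min}(\Sigma)<\epsilon\}$ we have $v\ge c$. Apply the map $(v,\Sigma)\mapsto(v-2\epsilon,\Sigma+2\epsilon I)$, which preserves $\Omega$ and Lebesgue measure. It has three effects:

- The inverse Wishart density is multiplied by at least $ce^{1/(4\epsilon)}$.
- The prior density of $V$ is multiplied by at least $c\exp(-Cp\tau_0^2\epsilon)\ge c\exp\{-C/(\ell^2\epsilon)\}$.
- The likelihood is multiplied by at least $n^{-o(1)}$, by (8) and (9).

So this set is negligible. On the rest of $\mathcal G$, $\rho^2\le Cn/(p\epsilon)=\eta$.

By (8), the posterior density of $(V,\Omega)$ on $\mathcal G$ is proportional to $(1+\eta)$ times the $IG(a-q/2,\alpha_2)$ density, times $\mathrm{iw}(\Omega-vI)\mathcal L(\Omega,v)$, where $\mathrm{iw}$ is the inverse Wishart density. By (9), the last factor is always at most $n^{o(1)}\mathrm{iw}(\Omega)\mathcal L(\Omega,0)$. If $\tau_0^2\preceq p^{-3}$ and $V\le n$, then $v\le 1/n$ and this factor equals $(1+\eta)\mathrm{iw}(\Omega)\mathcal L(\Omega,0)$. Conditioning on $Z_j=1$ multiplies the density by a factor proportional to $(1+\eta)V^{-q/2}$. The mean of $V^{-q/2}$ under $IG(a-q/2,\alpha_2)$ is $1/\mu$. This proves the claims about $V$, $c_n$ and $\Sigma$ in (iii).

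**Step 5: the coefficients.** Fix $(k,V,\Sigma)\in\mathcal G$ and one eigenvector. Write the coefficient vector as a spike part with prior $N(0,V\tau_0^2I_p)$, plus a part $\gamma$ supported on $k$ with prior $N(0,gI)$. Their joint posterior is normal.

The $j$th spike coordinate has posterior variance at most $V\tau_0^2$ and mean $V\tau_0^2x_j'\Psi^{-1}y$, where

$$|x_j'\Psi^{-1}y|=|x_j'A^{-1}(y-X_k\tilde\gamma)|/\omega\le C\sqrt{n|k|\ell}.$$

The posterior of $\gamma$ has mean $\tilde\gamma$ and covariance $(\omega/n)(I+\eta)$. By (4), (5) and $|k|\le\ell^2$, we have $\sqrt n\tilde\gamma_j=\mathbf u'\Sigma_0^{1/2}z_j+\eta$ for $j\in k\setminus t$. Since $V\tau_0^2\le C/p$, this bounds $\sum_{j\in k}\|\beta_j\|^2$ outside a negligible set. It also shows that, given $(k,V,\Sigma)$, $\sqrt n\beta_j$ has law $N_q(\Sigma_0^{1/2}z_j+\eta,\Sigma_0+\eta)$ for $j\in k\setminus t$.

The full conditional mean of a coordinate is itself normal. Its mean is the marginal mean, and its variance is the marginal variance minus the full conditional variance. For $\beta_j/\sqrt{V\tau_0^2}$ with $j\notin k$, both variances lie in $[1-2\rho^2,1]$. For $\sqrt n\beta_j$ in the setting of (iii), both equal $\omega+\eta$. Deviations of more than $\ell$ standard deviations are negligible, which completes (ii) and (iii). ∎

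### Prefacing lemmas

Call a random family of sets of nulls *small* if it has at most $e^{o(n)}$ members and is a function of $(z_j)_{j\notin t}$ and of variables independent of the data. When an $o_P(1)$ bound is used to define a family, we replace it by a deterministic sequence that bounds it with probability tending to one. The union bound in the next lemma is in the spirit of [9].

**Lemma 2.** *Write $d=|k|$.*

*(i) Uniformly in $d\le\sqrt n$, $D(k)=2qd-\operatorname{tr}G_k+d\eta$ with probability tending to one.*

*(ii) Fix a sufficiently small $\epsilon>0$. Uniformly over the admissible members of a small family,*

$$D(k)=(1+o(1))\frac{2nqd}{n-d}-n\log\Big|I+(1+o_P(1))\frac{G_k}{n-d}\Big|\qquad\text{if } d\le(1-\epsilon)n.$$

*With probability tending to one, all admissible members with $d>(1-\epsilon)n$ satisfy*

$$D(k)\ge nq\{1/(2\epsilon)-\log(1+\|G_k\|/n)\}.$$

*(iii) Let $R_1\subset R_2\subset\cdots$ be sets of nulls independent of the data, with $|R_m|=m$. Let $m_n\to\infty$ and $\epsilon_n\to0$. With probability tending to one, $D(k)>0$ for all admissible $k\subset R_m$ with $m\ge m_n$ and $d\ge(1-\epsilon_n)m$.*

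*Proof.* Let $\mathbf z_k$ be the $q\times d$ matrix with columns $z_j$. Let $W_k$ hold the coordinates of $X_k$ in an orthonormal basis of the orthogonal complement of the columns of $X_t$ and $\hat E$. Its $n-|t|-q$ rows have independent standard normal entries, independent of all the null $z_j$. The Woodbury identity gives

$$\hat\Sigma_{t\cup k}=\hat\Sigma_t^{1/2}\{I+\mathbf z_k(W_k'W_k)^{-1}\mathbf z_k'\}^{-1}\hat\Sigma_t^{1/2}. \tag{10}$$

The increase in the penalty is

$$\frac{nqd\,(2n-q-1)}{(n-|t|-q-1)(n-|t|-d-q-1)}.$$

For $d\le\sqrt n$ we have $W_k'W_k/n=I+\eta$ uniformly. This proves (i), and (ii) for such $d$.

For larger $d$ we use [17, Theorem 3.2.11]: if $S\sim W_d(m,I)$ with $m\ge d$, and $O$ is $q\times d$ with orthonormal rows, then $(OS^{-1}O')^{-1}\sim W_q(m-d+q,I)$. Conditionally on the $z_j$ and the family, it gives

$$\mathbf z_k(W_k'W_k)^{-1}\mathbf z_k'=G_k^{1/2}\mathcal W_k^{-1}G_k^{1/2},\qquad \mathcal W_k\sim W_q(n-|t|-d,I).$$

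If $d\le(1-\epsilon)n$, any fixed deviation of $\mathcal W_k/(n-d)$ from $I$ has probability at most $e^{-cn}$. A union bound proves the first part of (ii).

If $d>(1-\epsilon)n$, put $f=n-|t|-d-q+1\le\epsilon n$. Each diagonal entry of $\mathcal W_k^{-1}$ is distributed as $1/\chi_f^2$, and $\mathbb P(\chi_f^2\le fx)\le(ex)^{f/2}$. Taking $x=e^{-1-n/f}$, a union bound gives $n\|\mathcal W_k^{-1}\|\le(qn/f)e^{1+n/f}$ throughout the family. The increase in the penalty is at least $2nqd/f$. Hence

$$D(k)/(nq)\ge(1-2\epsilon)n/f-\log(eqn/f)-\log(1+\|G_k\|/n),$$

which proves the second part.

The sets in (iii) form a small family. The strong law of large numbers gives $\|G_k\|\le\|G_{R_m}\|=(1+o_P(1))d$ uniformly, so (iii) follows from (ii). ∎

We now represent the sampler by innovations that are independent of the data. In sweep $i$, draw $\beta_j$ as its conditional mean plus the symmetric square root of its conditional covariance times $\xi_j^{(i)}\sim N_q(0,I)$. Draw $V$ as its conditional scale parameter divided by a gamma variable $\Gamma_i$. Set $Z_j^{(i)}=1\{U_j^{(i)}\le w_j^{(i)}\}$, with $U_j^{(i)}$ uniform. Define

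$$\psi_j^{(i)}=\psi(\|\xi_j^{(i)}\|^2/2),\qquad S_j=\sum_{i=1}^T\psi_j^{(i)},\qquad R(y)=\{j\notin t:S_j>y\}.$$

Condition on data in the event of Lemma 1. Every intermediate state of the chain has law $\Pi$. At the update of $V$, its old and new values are conditionally independent draws from one inverse gamma law of shape at least $p/2$. Their ratio is thus $1+\eta$ outside a negligible event. Also, $\log\psi$ is 1-Lipschitz, and $\|\xi_j^{(i)}\|\le\ell$ outside a negligible event. By (1) and Lemma 1(ii), outside a negligible event in each sweep,

$$w_j^{(i)}=(1+\eta)\psi_j^{(i)}\qquad\text{whenever } Z_j^{(i-1)}=0. \tag{11}$$

At the update of $Z_j$, its old and new values are conditionally independent Bernoulli($w_j$) variables. Since $r\ge p^{-C}$, it follows that for null $j$,

$$\mathbb P(Z_j^{(0)}=0,Z_j^{(1)}=1)=\mathbb P(Z_j^{(0)}=1,Z_j^{(1)}=0)=\mathbb E\,w_j(1-w_j)=(1+\eta)r. \tag{12}$$

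**Lemma 3.** *Suppose $N\preceq n$. Let $\bar F(y)=\mathbb P(S_j>y)$ and $y_*=Trn^{\delta/2}$. Then $p\bar F(3y_*)/n\to\infty$ and $p\bar F(1/5)=o(N)$. Uniformly in $y\in[2y_*,1/3]$, we have $\bar F((1\pm\eta)y)/\bar F(y)\to1$ and, for any $m_n\to\infty$,*

$$|R((1-\eta)y)\setminus R((1+\eta)y)|=o_P\big(|R((1+\eta)y)|+m_n\big). \tag{13}$$

*Proof.* Drop the index $j$. For $y\in[y_*,1/2]$, put $x=\log[y/\{\vartheta(1-y)\}]$, which lies between $c\log n$ and $C\ell$. Then

$$\mathbb P(\psi^{(1)}>y)=(1+o(1))x^{q/2-1}e^{-x}/\Gamma(q/2)=n^{o(1)}r/y.$$

Since $T\,\mathbb P(\psi^{(1)}>y)\le Tr/y\le n^{-\delta/2}$, we have $\bar F(y)\ge(1-o(1))T\,\mathbb P(\psi^{(1)}>y)$.

Let $\epsilon=n^{-\delta/4}$. If $S>y$ and every summand is at most $(1-\epsilon)y$, then $\sum_{i\ne i'}\psi^{(i)}\psi^{(i')}\ge\epsilon y^2$. By Markov's inequality,

$$\bar F(y)\le T\,\mathbb P(\psi^{(1)}>(1-\epsilon)y)+(Tr)^2/(\epsilon y^2)=(1+o(1))T\,\mathbb P(\psi^{(1)}>y).$$

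Together with (2), this proves the claims about $\bar F$.

The $\bar F(S_j)$ are independent uniform variables. Writing their order statistics as normalized sums of exponentials gives $|R(y)|=(1+o_P(1))p\bar F(y)+o_P(m_n)$, uniformly in $y$. This proves (13). ∎

**Lemma 4** (Trap approximation). *Suppose $\tau_0^2\preceq p^{-3}$ and $N\to\infty$. Put $H=c_n/r$ and $H_j=Hb_j$. One can construct independent variables $A_j$, $j\notin t$, independent of the data, each a sum of a Poisson($N/p_0$) number of standard exponentials, such that on the event of Lemma 1,*

$$\mathbb E\big[\,|T\hat\pi_j/H_j-A_j|\ \big|\ X,Y\big]\le(\eta+CN^{-1/2})N/p.$$

*Proof.* All probabilities are conditional on the data. Lemma 1(iii), (2), (5) and Condition 3 give

$$H=(n\tau_0^2)^{-q/2}n^{o(1)}\ge pn^{\delta/2-o(1)},\qquad \pi_j=(1+\eta)rH_j,\qquad p\pi_j=\eta,\qquad \ell H_j/T=\eta. \tag{14}$$

Fix a null $j$. Let $\theta^{(i)}$ be the state after sweep $i$, and define the exit probability

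$$h_j(\theta)=Z_j\,\mathbb P(Z_j^{(1)}=0\mid\theta^{(0)}=\theta).$$

By (12), its mean under $\Pi$ is $(1+\eta)r$.

**Step 1: a lower bound on the exit probability.** Suppose $Z_j=1$ and $V\le n$. Outside a negligible event, the following two statements hold on the ball $\|\beta_j\|\le\ell\sqrt{V\tau_0^2}$:

- The conditional density of the new $\beta_j$ is $(1+\eta)(n/2\pi)^{q/2}|\Sigma_0|^{-1/2}/b_j$, by Lemma 1(iii).
- $1-w_j=(1+\eta)\{1-\psi(\|\beta_j\|^2/(2V\tau_0^2))\}$.

Since $1-\psi(x)=\psi(x)e^{-x}/\vartheta$, we have

$$(2\pi)^{-q/2}\int_{\|\xi\|\le\ell}\{1-\psi(\|\xi\|^2/2)\}\,d\xi=(1+\eta)r/\vartheta.$$

Integrate over the ball and insert the formula for $c_n$. Outside a negligible set of states, we obtain

$$H_jh_j(\theta)\ge(1-\eta)V^{q/2}/\mu\qquad\text{if } Z_j=1\text{ and }V\le n. \tag{15}$$

**Step 2: averaging over the scale.** Put $c_3=\delta/10$ and $B=\lceil pn^{c_3}\rceil$, and run $B$ sweeps from $\Pi_j$. Negligible events remain negligible, because $\Pi_j\le\Pi/\pi_j$. With probability $1-\eta$, the model equals $t\cup\{j\}$ throughout. Indeed, $j$ leaves with probability at most $2B/H_j=\eta$, and another null enters with probability at most $2Bpr=\eta$ by (11) and (14).

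As long as the model is $t\cup\{j\}$ and $V\le n^{2c_3}$, Lemma 1(ii) and (iii) give

$$V^{(i)}=\frac{\alpha_2+\eta+V^{(i-1)}\Gamma_i'}{\Gamma_i},\qquad \Gamma_i'=\frac12\sum_{j'\notin t\cup\{j\}}\|\xi_{j'}^{(i)}\|^2 .$$

Here the error from the spike rows is at most $Vp\rho n^{o(1)}\le V^{3/2}n^{-\delta/2+o(1)}$, and that from the slab rows is at most $C/\tau_1^2$. The independent gamma variables $\Gamma_i'$ and $\Gamma_i$ have shapes $\bar m=q(p_0-1)/2$ and $\bar m+a$.

Let $\tilde V_i=(\alpha_2+\tilde V_{i-1}\Gamma_i')/\Gamma_i$, where $\tilde V_0\sim IG(a,\alpha_2)$ equals $V^{(0)}$ with probability $1-\eta$. This chain is stationary by conjugacy. Since $a>1$, its upward drift is at most $C/p$ per step. The maximal inequality for nonnegative supermartingales gives $\max_{i\le B}\tilde V_i\le n^{2c_3}/2$ with probability $1-\eta$. Induction then yields $V^{(i)}=(1+\eta)\tilde V_i$, with the same bound on $\eta$ for all $i\le B$.

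The mean distance between two copies of $\tilde V$ driven by the same innovations contracts by the factor $\bar m/(\bar m+a-1)$ per step. Put $c_4=c_3/(4q)$ and $\varphi(x)=\min(x,n^{c_4})^{q/2}/\mu$. Both $\sup\varphi$ and the Hölder constant of $\varphi$ of order $1/2$ are at most $Cn^{qc_4}$. Therefore

$$|\operatorname{Cov}(\varphi(\tilde V_0),\varphi(\tilde V_i))|\le Cn^{c_3/2}e^{-i/(Cp)}.$$

Also $\mathbb E\varphi(\tilde V_0)=1-\eta$, because $a>q/2$. By Chebyshev's inequality and (15), the average $B^{-1}\sum_{i<B}H_jh_j(\theta^{(i)})$ is at least $1-\eta$ with probability $1-\eta$. Its mean is at most $1+\eta$, because $\Pi_j\le\Pi/\pi_j$. So it is within $\eta$ of $1$ in $L^1$.

**Step 3: the cumulative exit probability.** Return to the stationary chain, and put $g_i=h_j(\theta^{(i)})-Z_j^{(i)}/H_j$. Over a block of $B$ sweeps, both $\sum h_j(\theta^{(i)})$ and $\sum Z_j^{(i)}/H_j$ have mean $(1+\eta)Br$. Given that the block starts with $Z_j=1$, Step 2 shows that both are within $\eta B/H_j$ of $B/H_j$ in $L^1$. This event already accounts for $(1-\eta)Br$ of each mean. Hence $\mathbb E|\sum_{\rm block}g_i|\le\eta Br$.

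Cover $[0,2T]$ by consecutive blocks, and let $\Xi_j$ be the sum of the absolute block sums. Then $\mathbb E\,\Xi_j\le\eta Tr$. Within a block, $\sum|g_i|\le|\sum g_i|+2B/H_j$, and an interval cuts at most two blocks. So any $K$ disjoint intervals $I_1,\dots,I_K\subset[0,2T]$ satisfy

$$\sum_{m=1}^K\Big|\sum_{i\in I_m}g_i\Big|\le\Xi_j+4KB/H_j. \tag{16}$$

**Step 4: independent cycles.** Say that a null $j'$ *rings* in sweep $i$ if $U_{j'}^{(i)}\le\psi_{j'}^{(i)}$. These events are independent, each with probability $r$. Define cycles recursively as follows.

- Cycle $m$ starts at the first sweep $i_m$ after the end of cycle $m-1$ in which some null rings.
- Its label $J_m$ is chosen uniformly among the nulls that ring in that sweep.
- It ends at $i_m+L_m$, where $L_m=T\wedge\min\{i\ge0:Z_{J_m}^{(i_m+i)}=0\}$.

Let $\mathcal F_m$ be the history through sweep $i_m$, including $J_m$ and all earlier auxiliary variables. Obtain $\zeta_m\sim\mathrm{Exp}(1)$ from $L_m$ by the randomized quantile transform given $\mathcal F_m$. Then $(J_m,\zeta_m)$ has the product of the uniform and exponential laws, independently of $i_m$ and of the earlier cycles. This construction works for every value of the data. The pairs are therefore independent of each other and of the data.

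Let $N^*$ count the cycles with $i_m\le T$. The number of sweeps up to $T$ with a ring is binomial, with mean $(1+\eta)N$. Such a sweep fails to start a cycle only if a null was in the slab just before it. The expected number of these failures is at most $Tpr\sum_{j\notin t}\pi_j=\eta N$. Hence $\mathbb EN^*=(1+\eta)N$ and $\mathbb E|N^*-N|\le\eta N+C\sqrt N$.

**Step 5: the holding times.** Consider the cycles $m\le N^*$ with $J_m=j$. Their expected number is at most $Tr$. By (11) and $\pi_j=\eta$, the expected number with $L_m=0$ is $\eta Tr$.

For each of the others, let $\Theta_m$ be the largest value of $|\sum g_i|$ over the initial segments of $[i_m,i_m+L_m)$. Put $\epsilon_m=\mathbb E[\Theta_m\mid\mathcal F_m]+1/H_j$. By (16), $\mathbb E\sum_m\epsilon_m\le\eta Tr$.

Let $F$ be the distribution function of $L_m/H_j$ given $\mathcal F_m$. The probability of an exit by a given time equals the expected sum of the exit probabilities up to that time or the exit, whichever comes first. Thus

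$$\Big|F(x)-\int_0^x(1-F(x'))\,dx'\Big|\le\epsilon_m\qquad(0\le x\le\ell).$$

Solving this linear equation gives $|F(x)-1+e^{-x}|\le2\epsilon_m$ on $[0,\ell]$. The quantile coupling then gives

$$\mathbb E\big[(\zeta_m-\min(L_m/H_j,\ell))_+\mid\mathcal F_m\big]\le2\ell\epsilon_m+e^{-\ell}.$$

Put $O_j=\sum_{i=1}^TZ_j^{(i)}$ and $A_j^*=\sum_{m\le N^*}\zeta_m1\{J_m=j\}$. The sum of the truncated holding times $\min(L_m,\ell H_j)$ exceeds $O_j$ by at most the time that $j$ spends in the slab during $(T,T+\lceil\ell H_j\rceil]$. By (14), this time has mean $\eta T\pi_j$. It follows that $\mathbb E(A_j^*-O_j/H_j)_+\le\eta Tr$. Both $A_j^*$ and $O_j/H_j$ have mean $(1+\eta)Tr$, so

$$\mathbb E|A_j^*-O_j/H_j|\le\eta Tr.$$

Define $A_j$ by replacing $N^*$ with an independent Poisson($N$) variable $N'$. The $A_j$ then have the stated joint law. Since $\{m\le N^*\}$ is independent of $(J_m,\zeta_m)$, we have $\mathbb E|A_j-A_j^*|\le\mathbb E|N'-N^*|/p_0$. Finally, (12) gives

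$$\mathbb E|T\hat\pi_j-O_j|\le2T\,\mathbb E\,w_j(1-w_j)\le3Tr.$$

Combining these three bounds, with $1/H_j=\eta$ and $Tr=N/p$, proves the lemma. ∎

### Proofs of the Theorems

By stationarity, $\hat\pi_j$ has conditional mean $\pi_j$. Lemma 1(i) therefore gives, for every choice of $T$,

$$\sum_j|\hat\pi_j-1\{j\in t\}|\xrightarrow{P}0. \tag{17}$$

The same holds for $\pi_j$. So the true predictors are ranked first. By (4), every proper subset of $t$ has a larger criterion value than $t$. With probability tending to one, $\hat t=t\cup k$, where $k$ is the admissible prefix that minimizes $D$. Note that $D(\emptyset)=0$.

#### Proof of Theorems 1 and 3(ii)

We compare the scores $\hat Q_j$ that define the ranking with reference scores $Q_j=b_jA_j$.

For Theorem 1, take $\hat Q_j=\pi_j/c_n$ and $A_j=1$. For Theorem 3(ii), take $\hat Q_j=T\hat\pi_j/H$ and $A_j$ from Lemma 4, and divide both by $\mathbb E[A_j\mid A_j>0]$. Put $p^*=p_0\mathbb P(A_j>0)$, which equals $p_0$ in the first case and has order $\min(N,p)$ in the second.

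In both cases $p^*/n\to\infty$. Given $A_j>0$, the variable $A_j$ has mean $1$ and second moment at most $3$. Lemmas 1 and 4 give

$$\mathbb E\big[\,|\hat Q_j-Q_j|\ \big|\ X,Y\big]\le\eta b_jp^*/p. \tag{18}$$

**The reference ranking.** As $y\to\infty$,

$$\bar G(y):=\mathbb P(b_j>y)\sim\frac{(\log y)^{q/2-1}}{\Gamma(q/2)\,y},\qquad \mathbb E[\|z_j\|^2;b_j>y]\sim2\bar G(y)\log y .$$

For either function, the ratio of its values at $y/x$ and at $y$ tends to $x$ locally uniformly, and is at most $C(1+x^{3/2})$. By uniform integrability, as in Breiman [18], both asymptotic formulas remain true for $Q_j$ in place of $b_j$, conditionally on $A_j>0$.

Choose $y_n$ with $p^*\bar G(y_n)=n$, and put $K_n=(2/q)\log y_n$. Then $K_n\to\infty$, $\log y_n\sim\log(p^*/n)$ and $p^*/y_n=n^{1+o(1)}$. Let $k^*(\kappa)=\{j\notin t:Q_j>y_n/\kappa\}$. Rotational symmetry, Chebyshev's inequality and monotonicity in $\kappa$ give

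$$|k^*(\kappa)|/n\xrightarrow{P}\kappa,\qquad G_{k^*(\kappa)}/(nK_n)\xrightarrow{P}\kappa I, \tag{19}$$

uniformly for $\kappa$ in bounded sets.

**The actual ranking.** By (5), (18) and Markov's inequality, $|\hat Q_j-Q_j|\le\eta y_n$ outside a set $\mathcal E$ of at most $\eta n$ nulls, with probability tending to one. Consider an admissible prefix whose smallest score is $y$. By (19), $y\ge y_n/2$. Outside $\mathcal E$, the prefix lies between the sets $\{Q_j>y+2\eta y_n\}$ and $\{Q_j>y-2\eta y_n\}$, whose sizes differ by $o_P(n)$.

The prefix is thus obtained by taking a reference level set, adding some of the next $o(n)$ nulls in the reference order, and altering at most $\eta n$ arbitrary nulls. There are at most $(p+1)2^{o(n)}(p+1)^{\eta n}=e^{o(n)}$ such sets, so they form a small family. Also $\|G_{\mathcal E}\|\le C\ell\eta n=o(n)$. Hence $G_k=nK_n(\kappa I+o_P(1))$ with $\kappa=|k|/n$, uniformly over admissible prefixes.

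**The minimizer.** By Lemma 2(ii), uniformly for $\kappa\in[\epsilon,1-\epsilon]$,

$$\frac{D(k)}{nq}+\log K_n=\frac{2\kappa}{1-\kappa}-\log\frac\kappa{1-\kappa}+o_P(1).$$

With probability tending to one, the left side is at least $-\log(3\epsilon)$ for $\kappa<\epsilon$, and at least $1/(2\epsilon)-\log2$ for $\kappa>1-\epsilon$. The function $2x-\log x$ has its unique minimum at $x=1/2$. Taking $\epsilon$ small gives $|\hat t|/n\to1/3$ in probability.

At the minimizer, the matrix in braces in (10) is $(K_n/2)(I+o_P(1))$. This gives the limit of $\hat\Sigma_{\hat t}$. ∎

#### Proof of Theorem 2 and Corollary 1

Here $T\le p^C$, so (11) holds in all sweeps with probability tending to one. By (12), the probability that any null is ever in the slab is at most $\eta+2N$. Also $\mathbb E\sum_{j\notin t}S_j\le N$. Thus, with probability tending to one, $T\hat\pi_j=(1+\eta)S_j$ and $S_j\le1/4$ for all nulls.

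A nonempty admissible prefix then lies between $R((1+\eta)y)$ and $R((1-\eta)y)$, where $y$ is its smallest value of $T\hat\pi_j$. Lemma 3 shows that $y\in[2y_*,1/3]$. For any $m_n\to\infty$, (13) and Lemma 2(iii) give $D(k)>0$ for all admissible prefixes with $|k|\ge m_n$. So $|\hat t\setminus t|$ is tight.

Let $S_{(1)}>S_{(2)}>\cdots$ be the ordered values. The ratio $\bar F(S_{(d)})/\bar F(S_{(d+1)})$ has the Beta$(d,1)$ law. By Lemma 3, $\mathbb P(S_{(d)}\le(1+\eta)S_{(d+1)})\to0$ for each fixed $d$. Any fixed number of top ranks therefore agree with those of the $S_j$, which are independent of the data.

By Lemma 2(i), $-D$ along these ranks converges to the stated random walk. The walk has negative drift and continuous increments, so its maximum is attained at a unique time. With tightness, this proves convergence in distribution. For a random walk $(\mathcal S_m)$, the probability that all $\mathcal S_m\le0$ is $\exp\{-\sum_m\mathbb P(\mathcal S_m>0)/m\}$ [19, Section XII.7]. This last step is the one used in [7, 8].

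For Corollary 1, the BIC penalty increment dominates the AICc increment when $|k|\le n/2$. The overfit after a short run is thus again tight. A prefix of fixed positive length gains $O_P(1)$ and pays at least $q\log n$, so $\mathbb P(\hat t=t)\to1$. For the exact procedure, Lemmas 1(i) and 2(i) show that the first null gains $(2+o_P(1))\log p$. This exceeds $q\log n$ when $p\ge n^{q/2+c}$. ∎

#### Proof of Theorem 3(i)

**The limiting criterion.** We have $M'(u)=q^{-1}\mathbb E[\chi\mid\zeta e^{\chi/2}=y]$. The conditional density of $\chi$ is proportional to $x^{q/2-1}\exp(-x-ye^{-x/2})$. This family has a strictly monotone likelihood ratio in $y$, and its mean tends to infinity with $y$. So $M$ is strictly concave, $M'(0+)=\infty$ and $M(1)=1$.

For $\lambda>0$ and $\kappa=\lambda u$,

$$\lambda\Phi_\lambda(u)=\Big\{\frac2{1-\kappa}-2+\log(1-\kappa)\Big\}-\log\{1-\kappa+\lambda M(\kappa/\lambda)\}.$$

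The first term is strictly convex, and the negative logarithm of a positive concave function is convex. Thus $\Phi_\lambda$ is strictly convex for every $\lambda\ge0$. It vanishes at $0$, has slope $-\infty$ there, and is positive near $\min(1,1/\lambda)$. It therefore has a unique interior minimizer, at which it is negative.

**Prefixes of size at most $(1-\epsilon)N$.** Let $\hat Q_j=T\hat\pi_j/H$ and $Q_j=b_jA_j$. Since $N/p\to0$, the law of $A_j$ given $A_j>0$ tends to $\mathrm{Exp}(1)$ in total variation. Put $k^*(y)=\{j\notin t:Q_j>y\}$ and $u(y)=\mathbb P(\zeta e^{\chi/2}>y)$. By the law of large numbers and monotonicity, uniformly in $y\ge0$,

$$|k^*(y)|/N\xrightarrow{P}u(y),\qquad G_{k^*(y)}/N\xrightarrow{P}M(u(y))I .$$

Write the factor in Lemma 4 as $\varepsilon_n^2=n^{-c}+CN^{-1/2}$, and let $\mathcal E=\{j\notin t:|\hat Q_j-Q_j|>\varepsilon_n\}$. Then $\mathbb P(j\in\mathcal E\mid X,Y)\le\varepsilon_nb_jN/p$. Membership in $\mathcal E$ also requires $A_j>0$, $O_j>0$ or $|T\hat\pi_j-O_j|>H\varepsilon_n$. By (12) and (14), each of these events has probability at most $CN/p$. Thus

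$$\mathbb P(j\in\mathcal E\mid X,Y)\le C\min(1,\varepsilon_nb_j)N/p.$$

Dominated convergence gives $|\mathcal E|+\|G_{\mathcal E}\|=o_P(N)$. By (5) and $N\preceq n$, we also have $|\mathcal E|\le\eta n$ with probability tending to one.

The smallest score $y$ in a prefix of size at most $(1-\epsilon)N$ is bounded away from zero. Outside $\mathcal E$, the prefix lies between $k^*(y+2\varepsilon_n)$ and $k^*(y-2\varepsilon_n)$. As in the proof of Theorem 1, these prefixes belong to a small family, and $G_k=N\{M(|k|/N)I+o_P(1)\}$. For a small fixed $\epsilon'>0$, Lemma 2(ii) gives

$$D(k)/(Nq)=\Phi_\lambda(|k|/N)+o_P(1) \tag{20}$$

uniformly over those with $|k|\le(1-\epsilon')n$, and $D(k)>0$ for the other admissible ones. Since $\epsilon$ is arbitrary, these conclusions also hold for some $\epsilon=\epsilon_n\to0$.

**Longer prefixes.** Again $T\le p^C$, so (11) holds in all sweeps with probability tending to one. Let $\mathcal V$ be the set of nulls with $U_j^{(i)}\le(1+\eta)\psi_j^{(i)}$ for some $i\le T$, where $\eta$ is the deterministic bound in (11). This set is independent of the data, and $|\mathcal V|\le(1+o_P(1))N$.

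With probability tending to one, no null outside $\mathcal V$ is ever in the slab. For these nulls, $T\hat\pi_j=(1+\eta)S_j$, and hence $\max_{j\notin\mathcal V\cup t}\hat Q_j=O_P(N/H)=o_P(1)$. If $\epsilon_n\to0$ slowly enough, the first $(1-\epsilon_n)N$ nulls therefore all lie in $\mathcal V$.

Let $k$ be a longer admissible prefix, and let $y$ be its smallest value of $T\hat\pi_j$. Lemma 3 gives $y\ge2y_*$, and

$$k\subset\mathcal V\cup R\big((1-\eta)\min(y,1/4)\big).$$

The prefix omits only $o_P(N)$ members of $\mathcal V$. It omits $o_P(|k|)$ other members of the right side, by (13) if $y\le1/4$ and by $|R(1/5)|=o_P(N)$ otherwise. The sets on the right are nested and independent of the data. So Lemma 2(iii) gives $D(k)>0$ for all these prefixes.

The minimum of $D$ is therefore attained in the range where (20) holds, and $|\hat t|/N\to u_q(\lambda)$ in probability. ∎
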